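# Multilevel Stochastic Approximation of Value-at-Risk and Expected Shortfall without Higher Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the value-at-risk (VaR) and expected shortfall (ES) of a loss defined as a conditional expectation, with mean squared error $O(\varepsilon^2)$. We assume that a bounded interval containing the VaR is known, on which the Rockafellar–Uryasev objective grows at least quadratically. Under a first-order bias bound, which follows from the standing assumptions of Crépey, Frikha and Louzi, we obtain the VaR at expected cost $O(\varepsilon^{-2}|\ln\varepsilon|^2)$. The cash flow need only be integrable. If the cash flow has finite variance and the loss has a bounded density, we obtain the ES at expected cost $O(\varepsilon^{-2})$, with no bias assumption. Both orders are minimax optimal among algorithms that observe only simulated cash flows.

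## 1 Introduction

Let $Y$ be a risk scenario, $Z$ an independent source of randomness and $\psi(Y,Z)\in L^1$ a cash flow. The associated loss is

$$\boxed{X=\mathbb E[\psi(Y,Z)\mid Y].}$$

We seek its VaR $\xi_\star$ and its ES $\chi_\star$ at level $\alpha\in(0,1)$. Accuracy $\varepsilon$ means mean squared error $O(\varepsilon^2)$. Cost means the expected number of evaluations of $\psi$.

The multilevel stochastic approximation (MLSA) algorithm of Crépey, Frikha and Louzi ([3, Theorems 4.6 and 4.9], [10, Theorem 2]) assumes $\psi(Y,Z)\in L^2$, a first-order bias expansion and regular densities. Its ES cost is of order $\varepsilon^{-2}|\ln\varepsilon|^2$. Its VaR cost depends on which of three further conditions holds:

- $\varepsilon^{-3+p_*/(2+2p_*)}$ under a moment of order $p_*$;
- $\varepsilon^{-5/2}|\ln\varepsilon|^{1/2}$ under Gaussian concentration;
- $\varepsilon^{-5/2}$ under a conditional Lipschitz condition.

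With Spence [4], the same authors use adaptive inner sampling to reach $\varepsilon^{-2}|\ln\varepsilon|^{5/2}$ in the most favorable case.

Giles and Haji-Ali [6] estimate the probability of exceeding a fixed threshold at cost $\varepsilon^{-2}|\ln\varepsilon|^2$, and obtain $\varepsilon^{-2}$ for the ES. They assume a uniform bound on a normalized conditional moment of order $q>2$, and leave the analysis of the VaR search open. Liang et al. [9] prove the rate $\varepsilon^{-2}$ for the ES, search included, together with a central limit theorem. Their unbiased estimator is analyzed under a fourth moment and a thrice differentiable joint density of the loss and the rescaled inner error. Nguyen [12] gives minimax costs for related convex functionals of bounded cash flows.

We prove the following, given a bounded interval containing $\xi_\star$ and a quadratic growth condition on it.

- **VaR (Theorem 2).** Under a bias bound implied by the standing assumptions of [3, 4], the cost is $O(\varepsilon^{-2}|\ln\varepsilon|^2)$. We need neither square integrability nor any of the three conditions above.
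- **ES (Theorem 3).** If $\psi(Y,Z)\in L^2$ and $X$ has a bounded density, the cost is $O(\varepsilon^{-2})$. Nothing is assumed about the nested approximations of $X$.
- **Optimality (Theorem 4).** In the worst case, an algorithm that sees only cash flows cannot improve either order, even with Gaussian inner noise.

Without higher moments, a scenario that looks far from the threshold may be moved across it by a rare cash flow. Our scheme follows a scenario only while two of its inner averages leave the sign in doubt, and corrects this selection exactly by exchangeability. The variance of the resulting VaR gradient is then controlled by the *bias* of the ES objective.

Several ingredients are known. Extra sampling near the threshold comes from [1, 6], antithetic differences from [2], randomized truncation from [13], and multilevel gradients within one recursion from [5]. Reweighting by the number of ways to discover a sample is in the spirit of [16] and [8].

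## 2 Nested Stochastic Approximation Setting

For $h=1/K$ with $K\ge1$ an integer, let $X_h=\frac1K\sum_{k\le K}\psi(Y,Z^{(k)})$. Here the $Z^{(k)}$ are i.i.d. copies of $Z$, independent of $Y$. Set

$$V(\xi)=\xi+\frac{\mathbb E[(X-\xi)^+]}{1-\alpha},\qquad V_h(\xi)=\xi+\frac{\mathbb E[(X_h-\xi)^+]}{1-\alpha}.$$

Both functions are convex. By [14] and Jensen's inequality, $\chi_\star=V(\xi_\star)\le V\le V_h$.

**Assumption 1.** There are constants $a,b>0$, $r\in(0,1]$ and a known compact interval $\mathcal I\ni\xi_\star$ such that:

(i) $V(\xi)\ge\chi_\star+a(\xi-\xi_\star)^2$ for $\xi\in\mathcal I$;

(ii) $V_h(\xi)\le\chi_\star+b\,\big(h^r+(\xi-\xi_\star)^2\big)$ for all $h$ and all $\xi\in\mathbb R$.

**Assumption 2.** $\psi(Y,Z)\in L^2$, and $X$ has a bounded density.

**Remark 1.** The hypotheses of [3, Assumptions 3.2 and 3.5] and [4, Assumption 2.3] imply Assumption 1 with $r=1$, for any compact interval $\mathcal I\ni\xi_\star$. Indeed, they give

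$$V_h(\xi_\star)-\chi_\star=O(h),\qquad V_h'(\xi_\star)=O(h),\qquad\sup_h\|V_h''\|_\infty<\infty,\qquad\inf_{\mathcal I}V''>0,$$

and Taylor's formula applies.

Assumption 1 implies no moment of order above one. For example, let $Y$ be standard normal and $\psi=Y+\mathbf 1_{\{Y>\xi_\star+2\}}Z$, with any centered $Z\ge-1$. Then $V_h=V$ on $(-\infty,\xi_\star+1]$ and $V_h$ has slope at most $1$, so the assumption holds with $r=1$.

**Lemma 1.** *Under Assumption 2, $\sup_\xi(V_h-V)(\xi)\le Ch^{2/3}$, and Assumption 1(ii) holds with $r=2/3$.*

*Proof.* Let $\eta=X_h-X$, so that $\mathbb E[\eta\mid Y]=0$ and $\mathbb E\eta^2\le Ch$. For $t>0$,

$$(X_h-\xi)^+-(X-\xi)^+-\eta\mathbf 1_{\{X>\xi\}}\le|\eta|\mathbf 1_{\{|X-\xi|\le|\eta|\}}\le t\mathbf 1_{\{|X-\xi|\le t\}}+\eta^2/t.$$

Take expectations with $t=h^{1/3}$. The second claim follows because $V'$ is Lipschitz and vanishes at $\xi_\star$. ∎

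## 3 Multilevel Acceleration along Undecided Scenarios

### 3.1 The Scheme

Let $M=256$, $B=2M^2$, $n_\ell=M^\ell$, $h_\ell=1/n_\ell$ and $s_\ell=n_\ell^\theta$. We use two parametrizations.

| | $u(x)$ | $\theta$ | margin $d_\ell$ | number of levels $L$ |
|---|---|---|---|---|
| VaR focused | $\mathbf 1_{\{x>0\}}$ | $1-r/2$ | $s_\ell$ | finite |
| ES focused | $x^+$ | $3/4$ | $0$ | $\infty$ |

Fix $\xi\in\mathbb R$ and draw one scenario $Y$. An *$\ell$-block* is a sum of $n_\ell$ terms $\psi(Y,Z^{(k)})-\xi$. An *$\ell$-pair* is an unordered pair of $\ell$-blocks. Every new draw uses fresh copies of $Z$. A pair is called:

- *settled* if both members exceed $d_\ell$, or both are less than $-d_\ell$;
- *open* if it is not settled;
- *split* if exactly one member is strictly positive.

A split pair is open.

Draw a $0$-block $S$ and a $0$-pair $P_0$, and put $W_0=\mathbf 1_{\{P_0\text{ open}\}}$. For $0\le\ell<L$, as long as $W_\ell>0$, perform the following steps.

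1. **Correction.** If $P_\ell$ is not split, set $D_\ell=0$. Otherwise draw $\ell$-blocks $T_2,\dots,T_M$, and let $T_1$ be the member of $P_\ell$ for which $\{T_1,T_2\}$ is split. With $k$ the number of split pairs among $T_1,\dots,T_M$, set
$$D_\ell=W_\ell\,\frac{\binom M2}{k}\,\Delta_\ell,\qquad\Delta_\ell=u\Big(\frac{\sum_iT_i}{n_{\ell+1}}\Big)-\frac1M\sum_iu\Big(\frac{T_i}{n_\ell}\Big).$$

2. **Extension.** Add $2M-2$ new $\ell$-blocks to $P_\ell$. Let $k'$ be the number of open pairs among these $2M$ blocks, and put $\omega=\binom{2M}2/k'$. Divide the blocks uniformly at random into two groups of $M$. The two sums form an $(\ell+1)$-pair $P^0$.

3. **Renewal.** Draw $\ell$-pairs one at a time. Stop after an open pair, and stop with probability $1/B$ after a settled one. Let $G$ be the number drawn, and $R$ the indicator that the last one is settled. Then draw $(\ell+1)$-pairs $P^1,\dots,P^{B^2}$ and set
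$$A_0=\omega R\,\mathbf 1_{\{P^0\text{ open}\}},\qquad A_i=\frac G{B^2}\mathbf 1_{\{P^i\text{ open}\}}\quad(i\ge1),\qquad A=\sum_{i\ge0}A_i.$$

4. **Selection.** If $A=0$, set $W_{\ell+1}=0$. Otherwise take $P_{\ell+1}=P^i$ with probability $A_i/A$. With $U=W_\ell A$, set $W_{\ell+1}=U\vee s_{\ell+1}$ with probability $U/(U\vee s_{\ell+1})$, and $W_{\ell+1}=0$ otherwise.

Once a weight vanishes, all remaining weights and corrections are zero. The output is

$$\boxed{\Gamma_L(\xi)=u(S)+\sum_{\ell<L}D_\ell.}$$

### 3.2 Convergence Analysis

Write $\mathbb E_Y$ and $\mathbb P_Y$ for conditioning on $Y$, and let $S_\ell$ be a generic $\ell$-block. Define

$$\kappa_\ell=\mathbb P_Y(\text{a new $\ell$-pair is open}),\qquad\lambda_\ell=\mathbb E_YS_\ell^+\wedge\mathbb E_YS_\ell^-=\mathbb E_YS_\ell^+-n_\ell(X-\xi)^+.$$

The next result uses neither Assumption 1 nor Assumption 2.

**Theorem 1.** *The following hold almost surely, with $C$ depending only on $\theta$.*

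(i) *In both parametrizations, the conditional cost of $\Gamma_L(\xi)$ is at most $3+C\sum_{\ell<L}n_\ell\kappa_\ell/s_\ell$.*

(ii) *In the VaR focused parametrization,*
$$\mathbb E_Y\Gamma_L(\xi)=\mathbb P_Y(X_{h_L}>\xi),\qquad\mathbb E_Y\Gamma_L(\xi)^2\le C\Big(1+\sum_{\ell<L}(\lambda_\ell+s_\ell\kappa_\ell)\Big).$$

(iii) *In the ES focused parametrization, if $\psi(Y,Z)\in L^2$, then*
$$\mathbb E_Y\Gamma_\infty(\xi)=(X-\xi)^+,\qquad\mathbb E_Y\Gamma_\infty(\xi)^2\le C\,\mathbb E_Y(\psi(Y,Z)-\xi)^2.$$

*Proof.* See Appendix A. ∎

**Lemma 2.** *For $h=h_\ell$ and any $t>0$ with $t\ge d_\ell/n_\ell$,*

$$\mathbb E\lambda_\ell\le n_\ell\big(V_h(\xi)-V(\xi)\big),\qquad\mathbb E\kappa_\ell\le\frac2t\big(V_h(\xi+2t)+V_h(\xi-2t)-2V(\xi)\big).$$

*Proof.* By definition, $\mathbb E\lambda_\ell=(1-\alpha)n_\ell(V_h-V)(\xi)$.

An open pair has a member in $[-n_\ell t,n_\ell t]$, or has one member on each side of that interval. By Markov's inequality, the latter event has conditional probability at most $2\lambda_\ell/(n_\ell t)$. For the former, use

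$$t\,\mathbb P(|X_h-\xi|\le t)\le\mathbb E(2t-|X_h-\xi|)^+\le V_h(\xi+2t)+V_h(\xi-2t)-2V_h(\xi).$$

Add the two contributions and use $V\le V_h$. ∎

### 3.3 VaR Focused Parametrization

Let $\tau_n=\ln(n+1)/n$, and let $L_n$ be the least integer with $h_{L_n}\le\tau_n$. Starting from $\xi_0\in\mathcal I$, iterate

$$\boxed{\xi_n=\Pi_{\mathcal I}\Big(\xi_{n-1}-\frac{\gamma_1}n\Big(1-\frac{\Gamma_{L_n}(\xi_{n-1})}{1-\alpha}\Big)\Big).}$$

Here $\Pi_{\mathcal I}$ is the projection onto $\mathcal I$, and each step uses a new scenario.

**Theorem 2.** *Suppose that Assumption 1 holds and $a\gamma_1\ge1$. Then $\mathbb E(\xi_n-\xi_\star)^2\le C\tau_n^r$, and the first $n$ steps cost at most $Cn\ln(n+1)$. The constant depends only on $\alpha,a,b,r,\mathcal I,\gamma_1$.*

*Hence, for $\varepsilon\le1/2$, taking $n=\lceil\varepsilon^{-2/r}|\ln\varepsilon|\rceil$ gives accuracy $\varepsilon$ at cost $O(\varepsilon^{-2/r}|\ln\varepsilon|^2)$. When $r=1$,*

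$$\boxed{\mathrm{Cost}^{\mathsf{VaR}}\le C\varepsilon^{-2}|\ln\varepsilon|^2.}$$

*Proof.* Fix $\xi\in\mathcal I$ and $L\ge1$, and put $e=\xi-\xi_\star$. Apply Lemma 2 with $t_\ell=(h_\ell^r+e^2)^{1/2}\ge s_\ell/n_\ell$. Assumption 1(ii) and $V\ge\chi_\star$ give

$$\mathbb E\lambda_\ell\le bn_\ell t_\ell^2,\qquad\mathbb E\kappa_\ell\le Ct_\ell.$$

We have $s_\ell t_\ell\le n_\ell t_\ell^2$ and $n_\ell t_\ell/s_\ell\le1+n_\ell^re^2$. Theorem 1 therefore yields

$$\mathbb E\Gamma_L(\xi)^2\le C(Ln_L^{1-r}+n_Le^2),\qquad\mathrm{Cost}(\Gamma_L(\xi))\le C(L+n_L^re^2).\tag{1}$$

The mean of $H=1-\Gamma_L(\xi)/(1-\alpha)$ is the right derivative of $V_{h_L}$ at $\xi$. By convexity,

$$e\,\mathbb EH\ge V_{h_L}(\xi)-V_{h_L}(\xi_\star)\ge ae^2-bh_L^r.$$

Let $E_n=\mathbb E(\xi_n-\xi_\star)^2$. The projection is nonexpansive, $n_{L_n}\le M/\tau_n$, and $1\le L_n\le C\ln(n+1)$. Hence

$$E_n\le\Big(1-\frac{2a\gamma_1}n+\frac C{n\ln(n+1)}\Big)E_{n-1}+\frac{C\tau_n^r}n.$$

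For $n$ beyond some $n_0\ge2$, the bracket is at most $1-\frac3{2n}$. Moreover,

$$\Big(1-\frac3{2n}\Big)\tau_{n-1}^r\le\Big(1-\frac3{2n}\Big)\frac n{n-1}\tau_n^r\le\Big(1-\frac1{2n}\Big)\tau_n^r.$$

Since $E_n\le|\mathcal I|^2$ for $n\le n_0$, induction gives $E_n\le C\tau_n^r$. By (1), step $n$ costs at most $C(L_n+\tau_n^{-r}E_{n-1})\le C\ln(n+1)$. ∎

### 3.4 ES Focused Parametrization

Run the recursion of Section 3.3 five times independently, with $r=2/3$ and $\lceil\varepsilon^{-7/4}\rceil$ steps. Let $\hat\xi$ be the median of the five outputs. Then average $N=\lceil\varepsilon^{-2}\rceil$ new copies of the ES focused estimator:

$$\boxed{\hat\chi=\hat\xi+\frac1{(1-\alpha)N}\sum_{i=1}^N\Gamma_\infty^{(i)}(\hat\xi).}$$

**Theorem 3.** *Under Assumption 2, $\Gamma_\infty(\xi)$ is an unbiased estimator of $\mathbb E(X-\xi)^+$ with finite variance and finite cost. If also Assumption 1(i) holds and $a\gamma_1\ge1$, then, for $\varepsilon\le1/2$,*

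$$\boxed{\mathbb E(\hat\chi-\chi_\star)^2\le C\varepsilon^2,\qquad\mathrm{Cost}^{\mathsf{ES}}\le C\varepsilon^{-2}.}$$

*The constant depends only on $\alpha,a,\mathcal I,\gamma_1$ and on bounds for $\mathbb E\psi(Y,Z)^2$ and the density of $X$.*

*Proof.* Apply Lemma 2 with $t=h_\ell^{1/3}$. By Lemma 1 and the Lipschitz continuity of $V'$, we get $\mathbb E\kappa_\ell\le Ch_\ell^{1/3}$, uniformly in $\xi$. By Theorem 1(i), the cost of $\Gamma_\infty(\xi)$ is at most $3+C\sum_\ell n_\ell^{1/4-1/3}<\infty$. In particular, the scheme stops almost surely. Theorem 1(iii) gives unbiasedness and a variance that is bounded for $\xi\in\mathcal I$.

By Lemma 1 and Theorem 2, each preliminary run costs $O(\varepsilon^{-2})$. Its mean squared error is at most $C(\varepsilon^{7/4}|\ln\varepsilon|)^{2/3}\le C'\varepsilon$. If the median errs by more than $t$, so do at least three runs. Thus

$$\mathbb P(|\hat\xi-\xi_\star|>t)\le1\wedge10(C'\varepsilon/t^2)^3,$$

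and integration gives $\mathbb E(\hat\xi-\xi_\star)^4\le C\varepsilon^2$. Conditioning on $\hat\xi$, we conclude that

$$\mathbb E(\hat\chi-\chi_\star)^2\le\frac CN+\mathbb E(V(\hat\xi)-\chi_\star)^2\le\frac CN+C\,\mathbb E(\hat\xi-\xi_\star)^4\le C\varepsilon^2.\qquad∎$$

## 4 Gaussian Case Study: Lower Bounds

A *black-box algorithm* has access to i.i.d. scenarios $Y_1,Y_2,\dots$, which it does not observe. At each step it chooses an index $i$, using past observations and its own randomness, and observes $\psi(Y_i,Z)$ for a fresh $Z$. It stops almost surely. The algorithms of [3, 4] and of Section 3 are of this kind.

Let $\phi$ be the standard normal density and $z$ its $\alpha$-quantile. Let $\mathcal G$ be the class of models in which $\psi(Y,Z)=Y+Z$, $Z$ is standard normal, $Y$ has a density between $\phi/2$ and $3\phi/2$, and $\xi_\star\in\mathcal I=[z-1,z+1]$.

In these models, $V''$ is bounded above on $\mathbb R$ and bounded away from zero on $\mathcal I$, and $V_h(\xi)=\mathbb EV(\xi-\sqrt hZ)$. So Assumption 1 with $r=1$ and Assumption 2 hold uniformly over $\mathcal G$.

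**Theorem 4.** *There is $c=c(\alpha)>0$ such that the following holds for all small $\varepsilon$. A black-box estimator with mean squared error at most $\varepsilon^2$ throughout $\mathcal G$ has, when $Y\sim\phi$, cost at least $c\,\varepsilon^{-2}|\ln\varepsilon|^2$ for the VaR and at least $c\,\varepsilon^{-2}$ for the ES.*

*Proof.* See Appendix B. ∎

## 5 Conclusion

Given a bounded interval containing the VaR, the standing assumptions of [3] suffice for

$$\boxed{\mathrm{Cost}^{\mathsf{ES}}=O(\varepsilon^{-2}),\qquad\mathrm{Cost}^{\mathsf{VaR}}=O(\varepsilon^{-2}|\ln\varepsilon|^2).}$$

These orders are minimax for black-box algorithms under the hypotheses of Theorem 3 and of Theorem 2 with $r=1$, respectively. We claim no optimality for $r<1$, or against methods that exploit regularity in $Y$. The values of $M$ and $B$ were chosen to keep the proofs short. They produce very large constants, so we claim no practical speed-up.

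## Appendix A. Proof of Theorem 1

We condition on $Y$ throughout and drop the subscript. Put $\zeta=\psi(Y,Z)-\xi$, $\mu=\mathbb E\zeta$ and $m_\ell=\mathbb E|S_\ell|$. For a new $\ell$-pair $P$, let $\nu_\ell(f)=\mathbb E[f(P)\mathbf 1_{\{P\text{ open}\}}]$, so that $\nu_\ell(1)=\kappa_\ell$. Define

$$g(\kappa)=\frac{M+2B\kappa}{1+(B-1)\kappa},\qquad w_0=1,\qquad w_{\ell+1}=g(\kappa_\ell)w_\ell+s_{\ell+1}.$$

On $[0,1]$, the function $g$ is decreasing with values in $[2,M]$. Hence $w_\ell\ge s_\ell$ and $2w_\ell\le w_{\ell+1}\le2Mw_\ell$. Also,

$$g(\kappa)<M(1-M\kappa)\ \text{ on }\big(0,\tfrac1{2M}\big],\qquad g(\kappa)\le3\ \text{ on }\big[\tfrac1{2M},1\big].\tag{2}$$

The first bound follows from $M(B-1)/2>M^2+2B$, and the second by evaluating $g(1/(2M))$.

### A.1 Weights, Cost and Mean

Let $T_1,\dots,T_m$ be i.i.d., and let $k$ count the open pairs among them. Given the unordered sample, $\{T_1,T_2\}$ is open with probability $k/\binom m2$. So, for any symmetric $\Phi$, nonnegative or integrable, that vanishes when $k=0$,

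$$\mathbb E\Phi=\mathbb E\Big[\frac{\binom m2}k\,\Phi\;;\ \{T_1,T_2\}\text{ open}\Big].\tag{3}$$

The same identity holds with "split" in place of "open".

**Lemma A.1.** *For $f\ge0$ and $i\le j$,*

$$\mathbb E[W_jf(P_j)]=\nu_j(f),\qquad\mathbb E[W_iW_jf(P_j)]\le(M+2B)\,w_i\,\nu_j(f).$$

*Proof.* Consider $2M$ blocks of level $\ell$, with $k'$ open pairs among them. If $k'=0$, they all exceed $d_\ell$ or are all less than $-d_\ell$. Since $Md_\ell\ge d_{\ell+1}$, the pair $P^0$ is then settled.

If $k'>0$, then $k'\ge2M-1$. Indeed, either some block lies in $[-d_\ell,d_\ell]$ and forms an open pair with every other block, or $k'=v(2M-v)$ with $0<v<2M$. Thus $\omega\le M$.

Apply (3) to the average over all divisions into two groups. This gives

$$\int\mathbb E\big[\omega f(P^0)\mathbf 1_{\{P^0\text{ open}\}}\mid P_\ell=P\big]\,\nu_\ell(dP)=\nu_{\ell+1}(f).\tag{4}$$

Write $\kappa=\kappa_\ell$, $\kappa'=\kappa_{\ell+1}$ and $\beta=1+(B-1)\kappa$. The variable $G$ is geometric and independent of $R$. Both are independent of $P_\ell$, $\omega$ and the $P^i$. We have

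$$\mathbb EG=\frac B\beta,\qquad\mathbb ER=\frac{1-\kappa}\beta,\qquad\mathbb EG^2\le2(\mathbb EG)^2,\qquad\mathbb ER+\kappa\,\mathbb EG=1.$$

Define the positive operators

$$Q_\ell f(P)=\mathbb E\Big[\sum_iA_if(P^i)\,\Big|\,P_\ell=P\Big],\qquad\bar Q_\ell f(P)=\mathbb E\Big[A\sum_iA_if(P^i)\,\Big|\,P_\ell=P\Big].$$

By (4), $\nu_\ell(Q_\ell f)=(\mathbb ER+\kappa\,\mathbb EG)\nu_{\ell+1}(f)=\nu_{\ell+1}(f)$.

For $\bar Q_\ell$, group the products $A_iA_{i'}$ according to whether two, one or none of the indices are zero. Then

$$\nu_\ell(\bar Q_\ell f)\le\Big(M\,\mathbb ER+2\kappa'\,\mathbb ER\,\mathbb EG+\kappa(\kappa'+B^{-2})\,\mathbb EG^2\Big)\nu_{\ell+1}(f).$$

The bracket is at most $(M(1-\kappa)+2B\kappa'+2\kappa)/\beta\le(M+2B\kappa')/\beta$.

Let $\mathcal F_\ell$ be the history up to the construction of $(W_\ell,P_\ell)$. Step 4 gives

$$\mathbb E[W_{\ell+1}f(P_{\ell+1})\mid\mathcal F_\ell]=W_\ell\,Q_\ell f(P_\ell),$$

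$$\mathbb E[W_{\ell+1}^2f(P_{\ell+1})\mid\mathcal F_\ell]\le W_\ell^2\,\bar Q_\ell f(P_\ell)+s_{\ell+1}W_\ell\,Q_\ell f(P_\ell).$$

Induction now yields the first claim, together with

$$\mathbb E[W_\ell^2f(P_\ell)]\le(M+2B\kappa_\ell)\,w_\ell\,\nu_\ell(f).$$

For the second claim, apply this inequality at level $i$ to $Q_i\cdots Q_{j-1}f$. ∎

A nonzero $W_\ell$ is at least $s_\ell$, so $\mathbb P(W_\ell>0)\le\kappa_\ell/s_\ell$. Since $\mathbb EG\le B$, one pass through the four steps costs at most $Cn_\ell$. This proves Theorem 1(i).

Given that a new pair is split, its two members are independent. They have the law of $S_\ell$ conditioned to be positive and nonpositive, respectively. Step 1 replaces one member by a new block of the same sign, which preserves this law. Also, $\Delta_\ell$ vanishes if no pair is split. Let $\Delta_\ell^\circ$ denote $\Delta_\ell$ evaluated on i.i.d. blocks. Then (3) and Lemma A.1 give

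$$\mathbb ED_\ell=\mathbb E\Delta_\ell^\circ=\mathbb Eu\Big(\frac{S_{\ell+1}}{n_{\ell+1}}\Big)-\mathbb Eu\Big(\frac{S_\ell}{n_\ell}\Big),\qquad\mathbb ED_\ell^2\le Cw_\ell\,\mathbb E(\Delta_\ell^\circ)^2.\tag{5}$$

Telescoping gives the mean in (ii). For $u(x)=x^+$, all the $D_\ell$ are nonpositive. Monotone convergence and the $L^1$ law of large numbers then give the mean in (iii).

### A.2 Second Moment for the VaR

Here $d_\ell=s_\ell$ and $\theta\in[1/2,1)$. We first compare $w_\ell$ with the mean size of a block, and then with a quantile of that size.

**Lemma A.2.** *For every integrable law of $\zeta$, $w_\ell\le C(m_\ell+s_\ell)$.*

*Proof.* Let $\varrho(\kappa)=\max\{4,M(1-M\kappa)\}$. We first show that

$$m_{\ell+1}\ge\varrho(\kappa_\ell)\,m_\ell.\tag{6}$$

Let $T_1,\dots,T_M$ be i.i.d. $\ell$-blocks. Put $p=\mathbb P(T_1>0)$ and $q=1-p$, so that $2pq\le\kappa_\ell$. We have

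$$\sum_i|T_i|-\Big|\sum_iT_i\Big|=2\Big(\sum_iT_i^+\wedge\sum_iT_i^-\Big)\le2\sum_{i\ne j}T_i^+\wedge T_j^-.$$

Moreover, $\mathbb E[T_1^+\wedge T_2^-]\le\min(q\,\mathbb ET_1^+,\,p\,\mathbb ET_1^-)\le pq\,m_\ell$. Hence $m_{\ell+1}\ge M(1-M\kappa_\ell)m_\ell$.

Next, use symmetrization and Khinchin's inequality for independent random signs $\epsilon_i$, in the form $\mathbb E|\sum_{i\le M}\epsilon_ix_i|\ge(3M)^{-1/2}\sum_i|x_i|$. This gives

$$m_{\ell+1}\ge\tfrac12\sqrt{M/3}\;\mathbb E|T_1-T_2|\ge\tfrac12\sqrt{M/3}\,\big(m_\ell-|\mathbb ET_1|\big).$$

Since $|\mathbb ET_1|\le m_{\ell+1}/M$ and $1/M+2\sqrt{3/M}<1/4$, we obtain $m_{\ell+1}\ge4m_\ell$. This proves (6).

The sequence $\bar m_\ell=m_\ell\vee(s_\ell/2)$ also satisfies (6). Indeed, if $\kappa_\ell\le1/2$, then $\mathbb P(|S_\ell|\le s_\ell)\le1/2$, so $\bar m_\ell=m_\ell$. Otherwise $\varrho(\kappa_\ell)=4\le M^\theta$.

Choose $\kappa^*\in(0,1)$ with $\varrho(\kappa^*)>M^\theta$. By (2), $g\le\varrho$ on $[0,1]$, strictly except at $0$. So there is $\eta\in(0,1)$ such that $M^\theta\le\eta\varrho(\kappa^*)$ and $g\le\eta\varrho$ on $[\kappa^*,1]$.

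Put $c=\eta/(1-\eta)$ and $z_\ell=(w_\ell+cs_\ell)/\bar m_\ell$. Then

$$z_{\ell+1}=\frac{g(\kappa_\ell)w_\ell+(1+c)s_{\ell+1}}{\bar m_{\ell+1}}\le\begin{cases}z_\ell,&\kappa_\ell\le\kappa^*,\\ \eta z_\ell+2(1+c),&\kappa_\ell>\kappa^*.\end{cases}$$

As $z_0\le2(1+c)$, it follows that $z_\ell\le2(1+c)/(1-\eta)$ for all $\ell$. ∎

**Lemma A.3.** *There is $C_1=C_1(\theta)$ such that, if $x>0$ and $\mathbb P(|S_j|>x)\le1/36$, then $w_j\le C_1(x+s_j)$.*

*Proof.* Montgomery-Smith [11] proved that partial sums $\Sigma_k$ of i.i.d. variables satisfy

$$\mathbb P\Big(\max_{k\le n}|\Sigma_k|>30x\Big)\le9\,\mathbb P(|\Sigma_n|>x).$$

So, with probability at least $3/4$, the walk with increments distributed as $\zeta$ stays in $[-30x,30x]$ for $n_j$ steps. On this event, no increment exceeds $60x$ in modulus. Hence $n_j\,\mathbb P(|\zeta|>60x)\le\ln(4/3)\le1/2$.

Use tildes for the quantities built from $\tilde\zeta=\zeta\mathbf 1_{\{|\zeta|\le60x\}}$. The truncated walk also stays in $[-30x,30x]$ with probability at least $3/4$, and its increments are bounded by $60x$. By the strong Markov property, it leaves $[-90kx,90kx]$ within $n_j$ steps with probability at most $4^{-k}$. Therefore $\tilde m_j\le120x$.

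For $i<j$, coupling the two walks gives $\tilde\kappa_i\le\kappa_i+n_i/n_j$. The formula for $g$ then gives $g(\kappa_i)\le(1+Bn_i/n_j)\,g(\tilde\kappa_i)$. Hence

$$w_j\le\tilde w_j\prod_{k\ge1}(1+BM^{-k}).$$

Apply Lemma A.2 to $\tilde\zeta$. ∎

**Lemma A.4.** $\sum_{\ell<L}w_\ell\kappa_\ell\le C\sum_{\ell<L}(\lambda_\ell+s_\ell\kappa_\ell)$.

*Proof.* Let $j=i+2$ and $J=M^2$, so that $w_j\le4Jw_i$. We claim that

$$w_j\kappa_j\le\tfrac12w_i\kappa_i+C\lambda_i+Cs_j\kappa_j.\tag{7}$$

This is immediate if $w_i\le6C_1s_j$. Otherwise put $x=w_i/(3C_1)>2s_j$. Then $w_i>C_1(x+s_i)$, so Lemma A.3 gives $\mathbb P(|S_i|>x)>1/36$. Replacing $\zeta$ by $-\zeta$ changes none of $w,\kappa,\lambda$. We may thus assume $\mathbb P(S_i>x)\ge1/72$.

A pair with one member above $x$ and the other at most $s_i$ is open. Hence $\mathbb P(S_i\le s_i)\le72\kappa_i$.

We have $\kappa_j\le2\,\mathbb P(S_j\le s_j)$. Write $S_j$ as a sum of $J$ independent $i$-blocks. On $\{S_j\le s_j\}$, one of two events occurs.

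- Some block exceeds $x$. Then the sum of the positive parts and the sum of the negative parts both exceed $x/2$. By Markov's inequality, this has probability at most $2J\lambda_i/x$.
- No block exceeds $x$, and some block is at most $s_j/J\le s_i$. This has probability at most $72J\kappa_i(71/72)^{J-1}$.

Consequently,

$$w_j\kappa_j\le48C_1J^2\lambda_i+576J^2(71/72)^{J-1}w_i\kappa_i.$$

For $J=2^{16}$, the last coefficient is less than $1/2$. This proves (7). Sum it over $2\le j<L$, and use $w_\ell\le2Ms_\ell$ for $\ell=0,1$. ∎

Finally, $|D_\ell|\le MW_\ell$ and $\sum_{i\le j}w_i\le2w_j$. By Lemma A.1,

$$\mathbb E\Big(\sum_{\ell<L}D_\ell\Big)^2\le C\sum_{i\le j<L}w_i\kappa_j\le C\sum_{j<L}w_j\kappa_j.$$

Lemma A.4 completes the proof of (ii).

### A.3 Second Moment for the ES

Here $|\Delta_\ell|=(\sum_iT_i^+\wedge\sum_iT_i^-)/n_{\ell+1}$. Bounding the squared minimum by the product in (5) gives

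$$\mathbb ED_\ell^2\le Cw_\ell\,\mathbb ES_\ell^+\,\mathbb ES_\ell^-/n_\ell^2\le Cw_\ell m_\ell\lambda_\ell/n_\ell^2.$$

The block $T_1$ contributes to at most one of the two sums, so $|\Delta_\ell|\le\sum_{i\ge2}|T_i|/n_{\ell+1}$. The blocks $T_2,\dots,T_M$ are independent of $W_\ell$ and are never used again. For $i<j$, Lemma A.1 therefore gives

$$\mathbb E|D_iD_j|\le C\frac{m_i}{n_i}\,\mathbb E[W_i|D_j|]\le C\frac{m_iw_i}{n_i}\,\mathbb E|D_j|.$$

By (5) and $D_j\le0$, we have $\sum_{j\ge i}\mathbb E|D_j|=\lambda_i/n_i$. With $\rho_\ell=w_\ell/n_\ell$, we obtain

$$\mathbb E\Big(\sum_\ell D_\ell\Big)^2\le C\sum_\ell\rho_\ell\,\frac{m_\ell\lambda_\ell}{n_\ell}.\tag{8}$$

Let $\sigma^2=\operatorname{Var}\zeta$. We bound $\lambda_\ell$ in two cases.

- If $n_\ell\mu^2\le\sigma^2$, then Cauchy–Schwarz and $p\wedge q\le2pq\le\kappa_\ell$ give $\lambda_\ell^2\le\kappa_\ell\,\mathbb ES_\ell^2\le2\kappa_\ell n_\ell\sigma^2$. Here again $p=1-q=\mathbb P(S_\ell>0)$.
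- Otherwise, $\lambda_\ell\le\sigma\sqrt{n_\ell}\le n_\ell|\mu|$.

Since $m_\ell=2\lambda_\ell+n_\ell|\mu|$, in both cases

$$m_\ell\lambda_\ell/n_\ell\le4\kappa_\ell\sigma^2+3|\mu|\lambda_\ell.\tag{9}$$

By (2), $g(\kappa)\le M(1-\kappa/2)$, so $\rho_{\ell+1}\le(1-\kappa_\ell/2)\rho_\ell+n_{\ell+1}^{-1/4}$. Summation gives

$$\sup_\ell\rho_\ell+\sum_\ell\rho_\ell\kappa_\ell\le C.\tag{10}$$

It remains to bound $|\mu|\sum_\ell\lambda_\ell$. The corresponding term in (9) vanishes if $\mu=0$, so by symmetry we may assume $\mu>0$. Let $\Sigma_n$ be the walk with increments distributed as $\zeta$. Spitzer's identity [15] and Kingman's bound [7] state that

$$\sum_{n\ge1}\frac{\mathbb E\Sigma_n^-}n=\mathbb E\sup_{n\ge0}(-\Sigma_n)\le\frac{\sigma^2}{2\mu}.$$

By Jensen's inequality, $\mathbb E\Sigma_n^-/n$ is nonincreasing. Hence, for $\ell\ge1$,

$$\lambda_\ell=\mathbb E\Sigma_{n_\ell}^-\le2\sum_{n_{\ell-1}<n\le n_\ell}\frac{\mathbb E\Sigma_n^-}n,$$

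while $\lambda_0=\mathbb E\Sigma_1^-$. Thus $\mu\sum_\ell\lambda_\ell\le\sigma^2$.

Combining this with (8)–(10) gives $\mathbb E(\sum_\ell D_\ell)^2\le C\sigma^2$. Since $\mathbb Eu(S)^2\le\mathbb E\zeta^2$, part (iii) follows. ∎

## Appendix B. Proof of Theorem 4

For the VaR, we perturb the density on many scales around one point. Perturbations of this type are used for other nested functionals in [12] and the works cited there.

Let $k$ be bounded with $\int k\phi=0$, and let $\vartheta>0$ satisfy $\|\vartheta k\|_\infty\le1/2$. Let $\mathbb P_0$ and $\mathbb P_1$ correspond to the scenario densities $\phi$ and $(1+\vartheta k)\phi$. Let $T$ be the total number of observations, and $N_i$ the number taken from scenario $i$. We may assume $\mathbb E_0T<\infty$.

Given the observations, the scenarios remain independent. Under $\mathbb P_0$, the posterior law of $Y_i$ is Gaussian with variance $1/(N_i+1)$. The likelihood ratio of the observations is $\prod_i(1+\vartheta\beta_i)$, where $\beta_i$ is the posterior mean of $k(Y_i)$ under $\mathbb P_0$. Note that $\beta_i=0$ if $N_i=0$.

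As observations accumulate, $\sum_i\beta_i$ is a $\mathbb P_0$-martingale with bounded increments. Its mean at time $T$ is therefore zero. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, the Kullback–Leibler divergence between the laws of the observations satisfies

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le\vartheta^2\,\mathbb E_0\sum_i\beta_i^2.$$

Suppose that both models lie in $\mathcal G$, that their targets differ by at least $4\varepsilon$, and that $\beta_i^2\le CN_i$. By Chebyshev's inequality, the estimator yields a test with both error probabilities at most $1/4$. Pinsker's inequality gives $\mathrm{KL}\ge1/2$, so

$$\mathbb E_0T\ge\frac1{2C\vartheta^2}.\tag{11}$$

**ES.** Fix a bounded $k$ supported in $(z,\infty)$, with $\int k\phi=0$ and $\int xk(x)\phi(x)\,dx=1$. Take $\vartheta=4\varepsilon$. The VaR is unchanged, and the ES moves by $4\varepsilon/(1-\alpha)$. Also, $\beta_i^2\le\|k\|_\infty^2N_i$. So (11) gives the claim.

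**VaR.** Let $\delta=\varepsilon^{1/4}$, and set

$$k_0(x)=\frac{x-z}{(x-z)^2+\delta^2}=\int_0^\infty e^{-\delta t}\sin\big(t(x-z)\big)\,dt,\qquad k=k_0-\int k_0\phi.$$

If $\mathcal N$ is Gaussian with variance $v$ and any mean, then

$$|\mathbb Ek_0(\mathcal N)|\le\int_0^\infty e^{-vt^2/2}\,dt=\sqrt{\pi/(2v)}.$$

For $N_i\ge1$, this gives $|\beta_i|\le\sqrt{\pi(N_i+1)/2}+\sqrt{\pi/2}\le4\sqrt{N_i}$.

Since $k_0\le0$ on $(-\infty,z]$, for small $\varepsilon$ we have

$$\int_{-\infty}^zk\phi\le-\Big(\min_{[z-1,z]}\phi\Big)\ln\frac1\delta+\sqrt{\pi/2}\le-c_1|\ln\varepsilon|,$$

where $c_1=c_1(\alpha)>0$. Take $\vartheta=4\varepsilon/(c_1|\ln\varepsilon|)$. Then $\|\vartheta k\|_\infty\to0$, so the perturbed model belongs to $\mathcal G$ for small $\varepsilon$.

Its distribution function at $z$ is at most $\alpha-4\varepsilon$, and its density is at most $1$. Its VaR is therefore at least $z+4\varepsilon$. Now (11) gives $\mathbb E_0T\ge c\,\varepsilon^{-2}|\ln\varepsilon|^2$. ∎
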